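# Hamming Strategy-Proof Aggregation of Binary Evaluations: A Dichotomy for Stable Corrections of Majority

Claude

*Autonomous unpublished manuscript*

**Abstract**

A society must choose a feasible combination of yes/no positions, and each voter ranks the outcomes by weighted Hamming distance from her own opinion. Issue-wise majority cannot be manipulated, but it may be infeasible. We call an aggregation scheme *stable* if, in large societies, it overrules only negligible majorities whenever some feasible outcome does so. We determine all evaluation spaces and weights that admit a stable strategy-proof scheme. The scheme may be randomized and need not be anonymous. One exists if and only if the Hamming social welfare maximizer (the Kemeny, or median, rule), with a specified tie-breaking order, is itself strategy-proof for every number of voters. This in turn is equivalent to two explicit exchange conditions. The spaces satisfying them have a block structure, which we derive from the classification of root systems.

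## 1 Introduction

In the aggregation of binary evaluations, voters take positions on $m$ issues, and only the combinations in a set $X\subseteq\{0,1\}^m$ are allowed. Deciding each issue by majority gives nobody a reason to lie, but the result may fall outside $X$. Some majorities must then be overruled, and a voter may be able to exploit the way this is done.

Dokow and Falik [DF12] studied such corrections under several notions of manipulation. They showed that the rule minimizing the total Hamming distance to the voters never lets a liar gain on some issues while losing on none. The harder case is a *Hamming manipulation*, in which the gains merely outweigh the losses. They asked which spaces admit corrections immune to it, and obtained partial conditions and examples.

We answer this question for the welfare maximizer, and at the same time for every *stable* correction of majority. Stability says that if feasibility can be restored by overruling only very thin majorities, then no clear majority should be overruled. It turns out that the welfare maximizer is a universal test. If it can be manipulated on $X$, then so can every stable scheme, even one that uses lotteries or treats voters unequally.

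### 1.1 Earlier work

If a gain on a single issue already counts as a manipulation, strategy-proofness amounts to independence and monotonicity, and the possibility domains are known [DL07, NP07, NP10]. In particular, majority voting in odd societies is always feasible exactly on the *median spaces*, those closed under the issue-wise majority of three evaluations.

Work on Hamming manipulation has concentrated on rankings, beginning with Bossert and Storcken [BS92]. Kemeny's rule, with suitable tie-breaking, is strategy-proof for three alternatives [Ath16]. Lederer [Led26], extending joint work with Eberl, proved that for four or more alternatives and sufficiently many voters, no deterministic strategy-proof rule always returns the majority ranking when there is one. That theorem needs no stability, and ours does not replace it. Ours applies to all spaces, all positive weights and randomized rules.

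Our proofs borrow from metric graph theory. Bandelt and Chepoi [BC02] characterized graphs with connected median sets by local conditions. Bénéteau, Chalopin, Chepoi and Vaxès [BCCV22] extended this and treated isometric subgraphs of halved cubes. Our first exchange condition resembles their meshedness, and Lemma 5.2 is a form of their weak convexity.

Obtaining reflections from the edges of a polytope is an idea of Gelfand and Serganova (see [BGW03]). Theorem 4.2 is a relative of the classifications of connected hypermetric spaces and of $\ell_1$-graphs [TD87, Shp93]. In our setting, the integrality needed for a root system comes from incentives.

### 1.2 Example of a manipulation

Eleven voters rank four alternatives.

| | $1\succ2$ | $1\succ3$ | $2\succ3$ | $1\succ4$ | $2\succ4$ | $3\succ4$ |
|---|---|---|---|---|---|---|
| 3 voters: $a=1234$ | 1 | 1 | 1 | 1 | 1 | 1 |
| 5 voters: $b=4123$ | 1 | 1 | 1 | 0 | 0 | 0 |
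| 3 voters: $x=2341$ | 0 | 0 | 1 | 0 | 1 | 1 |
| Majority | 1 | 1 | 1 | 0 | 1 | 1 |
| Margin | 5 | 5 | 11 | 5 | 1 | 1 |

The majority is cyclic. Only $b$ respects all four clear majorities, and Kemeny's rule selects it. If the holders of $x$ report $a$, then $a$ has an absolute majority, and their distance from the outcome falls from 4 to 3. They prefer $a$ to $b$ while agreeing with $a$ on only part of the dispute, so they gain by exaggerating.

### 1.3 Structure of the paper and results

#### 1.3.1 Structure

Section 2 gives the model and states the main theorem. Section 3 derives the exchange conditions from strategy-proofness, and Section 4 derives the block structure. Section 5 completes the proof. Section 6 contains consequences and examples.

#### 1.3.2 Results

- **Characterization.** A stable strategy-proof scheme exists if and only if the welfare maximizer is strategy-proof, and if and only if $X$ satisfies two exchange conditions (Theorem 2.7).
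- **Structure.** For generic weights, these are exactly the median spaces. When the centre of the cube is interior to the convex hull of $X$, they are exactly the products of equally weighted delta-matroids and spaces of Hadamard type.
- **Approximation.** On each space, the best strategy-proof approximation ratio for the total overruled margin is either 1 for every society size or tends to infinity.

The theorem concerns stable schemes. It does not characterize the spaces admitting an arbitrary anonymous strategy-proof aggregator, and Section 6.2 shows that stability cannot be dropped from it.

## 2 The setting

Let $J$ be a finite set of issues with weights $\omega_j>0$. Let $X\subseteq\{0,1\}^J$, with $|X|\ge2$, be the set of feasible evaluations. Write
$$\Delta(x,y)=\{j:x_j\ne y_j\},\qquad \omega(S)=\sum_{j\in S}\omega_j,\qquad d(x,y)=\omega(\Delta(x,y)).$$

We assume that $X$ is *reduced*: no issue is constant on $X$, and no two issues are always equal or always opposite. This loses nothing. Deleting constant issues and merging such pairs, adding their weights, changes neither $d$ nor the function $\rho$ below.

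### 2.1 Strategy-proofness and stability

An *aggregator* for $n$ voters assigns a lottery over $X$ to each profile in $X^n$. A *scheme* is a family $(f_n)$ of aggregators, one for each $n$ in some infinite set.

**Definition 2.1: Hamming manipulation free.** An aggregator $f$ is *HMF* if
$$\mathbb E\,d(x^i,f(x^i,x^{-i}))\le \mathbb E\,d(x^i,f(y,x^{-i}))$$
for every profile, every voter $i$ and every $y\in X$. A scheme is HMF if all its members are. ∎

For a distribution $\mu$ on $X$, define the *cost* and the *overruled margin* of $z\in X$ by
$$C_\mu(z)=\sum_x\mu(x)d(x,z),\qquad \rho_\mu(z)=\sum_j\omega_j\max\bigl(0,\;1-2\mu\{x:x_j=z_j\}\bigr).$$
The difference $C_\mu(z)-\rho_\mu(z)$ is the weighted sum of the minority shares, so it does not depend on $z$. For a profile, $\mu$ is the distribution of its opinions.

**Definition 2.2: Stability.** A scheme is *stable* if, along every sequence of profiles with $n\to\infty$ and $\min_{z\in X}\rho(z)\to0$, the expected value of $\rho$ at the outcome tends to 0. ∎

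Every constant-factor approximation of $\min\rho$ is stable. So is the ranked pairs method, which adopts majorities in decreasing order of margin, subject to feasibility.

**Definition 2.3: Welfare maximizer.** Fix any enumeration $v_1,\dots,v_{|X|}$ of $X$. The *welfare maximizer* selects, among the evaluations $z$ of minimum cost, the one for which $(d(v_1,z),d(v_2,z),\dots)$ is lexicographically least. ∎

This rule is deterministic and anonymous. It minimizes $\rho$, so it is stable.

### 2.2 Pairs of evaluations

Fix an ordered pair $(a,b)$ of distinct feasible evaluations, and let $T=\Delta(a,b)$. The *trace* of $x\in X$ is
$$\operatorname{tr}x=\Delta(a,x)\cap T,$$
the set of issues on which $x$ sides with $b$ against $a$. Thus $d(x,a)-d(x,b)=2\omega(\operatorname{tr}x)-\omega(T)$.

Let $I(a,b)$ be the set of feasible evaluations that agree with $a$ and $b$ outside $T$, and let $I^\circ(a,b)=I(a,b)\setminus\{a,b\}$. **We identify each member of $I(a,b)$ with its trace.** In particular, $a=\emptyset$ and $b=T$. Interchanging $a$ and $b$ replaces every trace by its complement in $T$.

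**Definition 2.4: Exchange conditions.** The following are required of all ordered pairs $(a,b)$.

- **(E1)** For every $x\in X$, some $z\in I(a,b)$ satisfies $\operatorname{tr}x\subseteq z$ and $\omega(z)\le2\omega(\operatorname{tr}x)$.
- **(E2)** Let $x\in X$ satisfy $d(x,a)<d(x,b)$, and suppose that the members of $I(a,b)$ containing $\operatorname{tr}x$ are exactly $b$ and one $z\in I^\circ(a,b)$. If $y_1,y_2\in X$ have disjoint traces whose union $U$ contains $T\setminus z$, then some nonempty member of $I(a,b)$ is a subset of $U$. ∎

In (E2) we may take $y_2=a$, so that $U$ is a single trace.

**Definition 2.5: Sharp and critical pairs.** The pair $\{a,b\}$ is *sharp* if every trace is $\emptyset$, is $T$, or has weight $\omega(T)/2$. Equivalently,
$$d(x,a)-d(x,b)\in\{0,\pm d(a,b)\}\quad\text{for all }x\in X.$$
It is *critical* if some distribution $\mu$ gives $a$ and $b$ the same cost and gives every member of $I^\circ(a,b)$ a larger cost. ∎

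**Definition 2.6: Blocks and moves.** A *block decomposition* is a partition of $J$ in which each block $B$ is assigned one of two types.

- *Uniform:* all issues in $B$ have the same weight.
- *Hadamard:* for some $h>0$, any two distinct restrictions of feasible evaluations to $B$ are either at distance $h$, or complementary and at distance $2h$.

A pair $\{a,b\}$ is a *move* if $\Delta(a,b)$ lies in one block, and has at most two elements if that block is uniform. ∎

The rows of a Hadamard matrix and their complements give an example of the second type.

### 2.3 The main theorem

**Theorem 2.7:** *For every reduced evaluation space $X$ with positive weights, the following are equivalent.*

1. *The welfare maximizer is HMF for every number of voters.*
2. *There is a stable HMF scheme, possibly randomized and not anonymous.*
3. *$X$ satisfies (E1) and (E2).*
4. *$X$ has a block decomposition in which every critical pair is a move.*
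5. *Every critical pair is sharp.*

For rational weights, condition 3 can be checked in polynomial time from a list of the members of $X$.

The implication $1\Rightarrow2$ is immediate. We prove $2\Rightarrow3$ in Theorem 3.3, $3\Rightarrow4$ in Theorem 5.1, $4\Rightarrow5$ in Lemma 4.1, and $5\Rightarrow1$ in Theorem 5.3.

## 3 The exchange conditions

### 3.1 Motivation

Stability constrains a scheme only near distributions $\mu$ for which
$$M(\mu)=\{z\in X:\rho_\mu(z)=0\}$$
is nonempty. The members of $M(\mu)$ are the feasible evaluations supported by at least half the society on every issue. We show that comparing profiles near such distributions is enough.

### 3.2 Impossibility theorem

**Lemma 3.1:** *Let a scheme be stable, let $M(\mu)\ne\emptyset$, and let $\varepsilon>0$. There is an open neighbourhood of $\mu$ such that every sufficiently large profile with distribution in it has its outcome in $M(\mu)$ with probability at least $1-\varepsilon$.*

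**Proof:** Otherwise there are profiles with $n\to\infty$ and distributions tending to $\mu$ whose outcomes miss $M(\mu)$ with probability above $\varepsilon$. Along this sequence, $\rho$ tends to 0 on $M(\mu)$ and has a positive limit at every other evaluation. This contradicts stability. ∎

**Lemma 3.2:** *If several voters holding the same opinion $x$ change their reports to an HMF aggregator, the expected distance from $x$ to the outcome does not decrease.*

**Proof:** Change the reports one at a time. ∎

**Theorem 3.3:** *If $X$ admits a stable HMF scheme, then it satisfies (E1) and (E2).*

**Proof:** Given $a,b,x,y_1,y_2$, divide the society into five groups.

| Group | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Share | $\frac12-\eta+t$ | $\eta$ | $\eta$ | $\frac14$ | $\frac14-\eta-t$ |
| Report | $b$ | $y_1$ | $y_2$ | $g$ | $g'$ |

Call the resulting distribution $\mu^{g,g'}_{\eta,t}$. We always choose $n$ last, sufficiently large, and round the group sizes. The same groups are used in all profiles being compared. Constants in $O(\varepsilon)$ depend only on $X$ and $\omega$.

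Let $K$ be the set of members of $I(a,b)$ that contain $\operatorname{tr}x$. Under $\mu^{x,a}_{0,0}$, the issues in $T\setminus\operatorname{tr}x$ are tied, and all other issues have a strict majority for $b$. Hence
$$M(\mu^{x,a}_{0,0})=K.\tag{1}$$

*Proof of (E1).* Fix $\varepsilon>0$ and take $\eta=0$. Choose $t<0$ so close to 0 that $\mu^{x,a}_{0,t}$ lies in the neighbourhood that Lemma 3.1 gives for (1). The outcome is then in $K$ with probability at least $1-\varepsilon$.

If group 4 reports $a$ instead, the outcome is $a$ with probability at least $1-\varepsilon$, because $M(\mu^{a,a}_{0,t})=\{a\}$. By Lemma 3.2,
$$\min_{z\in K}d(x,z)\le d(x,a)+O(\varepsilon).$$
Let $\varepsilon\to0$. Since $d(x,z)-d(x,a)=\omega(z)-2\omega(\operatorname{tr}x)$ for $z\in K$, we obtain (E1).

*Proof of (E2).* Suppose its hypotheses hold and its conclusion fails. Then $K=\{z,b\}$. Let $0<\eta,t<1/8$.

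Under $\mu^{a,a}_{\eta,0}$, the issues in $U$ are tied, because the two traces are disjoint. All other issues have a strict majority for $a$. No nonempty member of $I(a,b)$ lies in $U$, so
$$M(\mu^{a,a}_{\eta,0})=\{a\}.\tag{2}$$

Under $\mu^{x,z}_{\eta,t}$, the position of $b$ has support at least $\frac12+t$ on each issue in $T\setminus z\subseteq U$. On every other issue it is supported by groups 1 and 5, whose combined share is $\frac34-2\eta>\frac12$. So
$$M(\mu^{x,z}_{\eta,t})=\{b\}.\tag{3}$$

Fix $\varepsilon>0$. First choose $\eta>0$ so that $\mu^{x,a}_{\eta,0}$ is in the neighbourhood for (1). Then choose $t>0$ so that $\mu^{x,a}_{\eta,t}$ is still in it, and $\mu^{a,a}_{\eta,t}$ is in the neighbourhood for (2). Each of the following now has probability at least $1-\varepsilon$:

- the outcome is $a$ when $(g,g')=(a,a)$;
- the outcome is $z$ or $b$ when $(g,g')=(x,a)$;
- the outcome is $b$ when $(g,g')=(x,z)$.

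Let $\pi$ be the probability of $b$ in the second profile. In the third profile, group 5 holds $z$ and cannot gain by reporting $a$. Hence $d(z,b)\le\pi\,d(z,b)+O(\varepsilon)$, and so $\pi\ge1-O(\varepsilon)$.

In the second profile, group 4 holds $x$ and cannot gain by reporting $a$. Hence $d(x,b)\le d(x,a)+O(\varepsilon)$. For small $\varepsilon$ this contradicts $d(x,a)<d(x,b)$. ∎

## 4 The block structure

### 4.1 Motivation

Weighted Hamming distance is a squared Euclidean distance. In this geometry, a pair $\{a,b\}$ is sharp when all of $X$ lies on three hyperplanes perpendicular to $b-a$, passing through $a$, through $b$, and through their midpoint. This forces the integrality condition in the definition of a root system.

### 4.2 Sharp pairs and root systems

**Lemma 4.1:** *In any block decomposition, every move is sharp.*

**Proof:** This is clear when $T$ is one issue, or two issues of equal weight. Suppose $T$ lies in a Hadamard block $B$. Then $d(x,a)-d(x,b)$ can be computed within $B$, where all distances are $0$, $h$ or $2h$.

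If $d(a,b)=h$, the triangle inequality puts the difference in $\{0,\pm h\}$. If $d(a,b)=2h$, then $a$ and $b$ are complementary on $B$. The two distances within $B$ then sum to $2h$, so their difference is in $\{0,\pm2h\}$. ∎

We use the classification of minuscule weights [Bou, Ch. VIII, §7.3, and the plates to Ch. VI]. Let $R$ be an irreducible reduced crystallographic root system, and write $\alpha^\vee=2\alpha/|\alpha|^2$. Suppose a nonzero vector $\lambda$ in its span satisfies $\langle\lambda,\alpha^\vee\rangle\in\{0,\pm1\}$ for all roots $\alpha$. Then, up to similarity, the Weyl group orbit of $\lambda$ is one of the following.

- **(i)** The vertex set of a regular simplex or a regular cross-polytope.
- **(ii)** A set $Z\subseteq\{0,1\}^N$ consisting of all vectors (type $B_N$), of those with exactly $k$ ones, where $2\le k\le N-2$ (type $A_{N-1}$), or of those with an even number of ones, where $N\ge5$ (type $D_N$). In these coordinates each root has at most two nonzero entries.
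- **(iii)** An orbit of type $E_6$ or $E_7$. For any choice of simple roots, the difference between its dominant and antidominant points has coefficients $(2,2,3,4,3,2)$ or $(2,3,4,6,5,4,3)$, respectively, in that basis.

**Theorem 4.2:** *If the graph of sharp pairs on $X$ is connected, then $X$ has a block decomposition whose moves are exactly the sharp pairs.*

**Proof:** Translate the cube to $Q=\{\pm\frac12\}^J$, and use the inner product $\langle u,v\rangle=\sum_j\omega_ju_jv_j$. Then $d(x,y)=|x-y|^2$. All points of $Q$ have the same norm, so for $a,b,x\in Q$ and $\alpha=b-a\neq0$,
$$\langle x,\alpha^\vee\rangle=\frac{d(x,a)-d(x,b)}{d(a,b)}.\tag{4}$$

*The root system.* Let $R_0$ be the set of differences of sharp pairs. Let $L\subseteq\mathbb Z^J$ be the lattice they generate, and let $V$ be its span. By connectivity, $X$ lies in a single coset $\Lambda$ of $L$.

For $\alpha\in R_0$, equation (4) shows that $\langle\cdot,\alpha^\vee\rangle$ is integral on $X$, and hence on $L$ and $\Lambda$. The reflection $s_\alpha(v)=v-\langle v,\alpha^\vee\rangle\alpha$ therefore preserves $L$ and $\Lambda$. The group $W$ generated by these reflections acts faithfully on $L$ by isometries, so it is finite. Thus $R=WR_0\subseteq L$ is a crystallographic root system in $V$ with Weyl group $W$, and all its coroots are integral on $\Lambda$.

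The reflection $s_{b-a}$ interchanges $a$ and $b$, so $X$ lies in one $W$-orbit $Y\subseteq\Lambda$. The shortest vectors of $(\mathbb Z+\frac12)^J$ are exactly the points of $Q$. Since $W$ preserves norms, $Y\subseteq Q$.

Every root $\beta$ is a difference of two points of $Y$. By (4), the triangle inequality and integrality,
$$\langle y,\beta^\vee\rangle\in\{0,\pm1\}\qquad(y\in Y,\ \beta\in R),$$
and the value 1 is attained for each $\beta$. In particular, $\beta$ and $2\beta$ cannot both be roots, so $R$ is reduced.

*The blocks.* Split $R$ into irreducible components $R_i$, with mutually orthogonal spans $V_i$. Then $Y$ is a translate of a Minkowski sum $\sum_iY_i$, where $Y_i\subseteq V_i$ is a nonzero orbit on the list above.

Each issue takes exactly two values on $Y$. It therefore varies on exactly one $Y_i$, since varying on two would produce at least three values. Let $B_i$ be the set of issues that vary on $Y_i$.

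The differences of points of $Y_i$ include $R_i$. So $B_i$ is nonempty, and the roots in $R_i$ are supported on it. In particular, every sharp pair differs within one block. Distances within $B_i$ are the squared Euclidean distances in $Y_i$. We now go through the list.

*Case (i).* All nonzero squared distances equal some $h$, except that opposite vertices of a cross-polytope have squared distance $2h$. For a cross-polytope, $Y_i=-Y_i$, so each coordinate in $B_i$ takes the values $\pm\frac12$ on $Y_i$. Opposite vertices therefore differ on all of $B_i$. Hence $B_i$ is a Hadamard block, and every pair differing only there is a move.

*Case (ii).* An issue in $B_i$ is a two-valued affine function $c_0+\sum_lc_lu_l$ on $Z$. It cannot vary in both directions of a parallelogram in $Z$, since it would then take three values. This implies that it depends on a single coordinate:

- For the full cube, two nonzero coefficients would give such a parallelogram.
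- For the even vectors, put two coordinates with nonzero coefficients in disjoint pairs. From suitable starting values, flipping either pair changes the function, and a fifth coordinate fixes the parity. This is again such a parallelogram.
- For the vectors with $k$ ones, two disjoint pairs of unequal coefficients would give such a parallelogram: place a single one in each pair and $k-2$ ones elsewhere. Since $N\ge4$, all coefficients but one must be equal. Their common value can be subtracted, because $\sum_lu_l=k$.

So each issue is $u_l$ or $1-u_l$ for some $l$. Because $X$ is reduced, different issues have different $l$. Let $w_l$ be the weight of the issue corresponding to $l$, or 0 if there is none.

By similarity, the $w$-weighted distance on $Z$ is $\kappa$ times the unweighted distance, for some $\kappa>0$. For the full cube this gives $w_l=\kappa$. In the other cases it gives $w_l+w_{l'}=2\kappa$ for all $l\ne l'$, and again $w_l=\kappa$. So $B_i$ is uniform. A root changes at most two of its issues, so the sharp pairs in this block are moves.

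*Case (iii).* An issue in $B_i$ defines a nonzero linear functional $\xi$ on $V_i$ that is integral on roots. Choose simple roots on which $\xi\ge0$. On at least one of them, $\xi\ge1$. All coefficients listed in (iii) are at least 2, so $\xi$ varies by at least 2 on $Y_i$. This contradicts $Y\subseteq Q$, so the case does not occur.

Every sharp pair is thus a move. Lemma 4.1 gives the converse. ∎

## 5 The social welfare maximizer

### 5.1 Motivation

As a voter's weight shifts gradually from a false report to her true one, the optimum moves along critical pairs. If these pairs are sharp, no step can hurt her. The main task is to deduce from the exchange conditions that all critical pairs are sharp.

### 5.2 Critical pairs

Given $(a,b)$ and a distribution $\nu$, put $p_j=\nu\{x:j\in\operatorname{tr}x\}$. Define the *slope* of a nonempty set $S\subseteq T$ by
$$\sigma_\nu(S)=\frac1{\omega(S)}\sum_{j\in S}\omega_jp_j .$$
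We write $\sigma_y$ when $\nu$ is concentrated on $y$.

For nonempty $z\in I(a,b)$, we have $C_\nu(z)-C_\nu(a)=\omega(z)(1-2\sigma_\nu(z))$. Mixing $\nu$ with a point mass at $a$ or $b$ applies one increasing affine map to all slopes, and can bring the slope of $T$ to $\frac12$. Consequently,
$$\{a,b\}\text{ is critical}\iff\text{for some }\nu,\ \ \sigma_\nu(z)<\sigma_\nu(T)\text{ for all }z\in I^\circ(a,b).\tag{5}$$

**Theorem 5.1:** *If $X$ satisfies (E1) and (E2), then it has a block decomposition in which every critical pair is a move.*

**Proof:** First suppose that $I^\circ(a,b)=\emptyset$ and that $\operatorname{tr}x$ is neither $\emptyset$ nor $T$. Applying (E1) to $(a,b)$ and to $(b,a)$ shows that both this trace and its complement weigh at least $\omega(T)/2$. So such pairs are sharp. By induction on distance, they connect $X$. Theorem 4.2 therefore gives a block decomposition whose moves are the sharp pairs.

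Suppose some critical pair is not a move. Choose such a pair $\{a,b\}$ with $d(a,b)$ minimal. Write $I=I(a,b)$ and $I^\circ=I^\circ(a,b)$. By the previous paragraph, $I^\circ\ne\emptyset$.

**Lemma 5.2:** *For this pair, let $u\subsetneq v$ be members of $I$ with $(u,v)\ne(a,b)$, and let $\nu$ be any distribution. There is a chain $u=u_0\subsetneq\dots\subsetneq u_r=v$ in $I$ whose consecutive pairs are moves and whose steps $u_i\setminus u_{i-1}$ have non-increasing $\nu$-slopes.*

*Proof of the lemma.* Among the members $u_1$ of $I$ with $u\subsetneq u_1\subseteq v$, choose an inclusion-minimal maximizer of $\sigma_\nu(u_1\setminus u)$. By (5), the pair $\{u,u_1\}$ is critical. Its distance is less than $d(a,b)$, so it is a move.

Continue in the same way from $u_1$. If a step had a larger slope than the preceding one, so would their union, contrary to the choice of the preceding step. ∎

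We call this a *$\nu$-chain*.

Now fix a distribution $\nu$ witnessing (5). The inequalities in (5) are strict and $X$ is reduced, so we may perturb $\nu$ to make the numbers $p_j$, $j\in T$, distinct. Put
$$q_j=p_j-\sigma_\nu(T),\qquad \Phi(S)=\sum_{j\in S}\omega_jq_j .$$
Then $\Phi(T)=0$, and $\Phi<0$ on $I^\circ$. Interchanging $a$ and $b$ negates $q$ and preserves these properties.

Let $z\in I^\circ$. The first step of a $\nu$-chain from $a$ to $z$ is a member of $I^\circ$. The last step of a $\nu$-chain from $z$ to $b$ is the complement of such a member. Since slopes do not increase,
$$\begin{aligned}&\Phi<0\text{ on every step of a $\nu$-chain from $a$ to $z$,}\\ &\Phi>0\text{ on every step of a $\nu$-chain from $z$ to $b$.}\end{aligned}\tag{6}$$

Let $A\in I^\circ$ maximize $\Phi$, and put $A'=T\setminus A$. For $w\in I^\circ$:

- if $w\subsetneq A$, then $\Phi(w)/\omega(w)<\Phi(A)/\omega(A)$;
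- if $w\supsetneq A$, then $\Phi(w\setminus A)\le0<\Phi(A')$.

By (5), both $\{a,A\}$ and $\{A,b\}$ are critical. By minimality, both are moves.

**Case 1: $A$ and $A'$ lie in different blocks.** Every step of every chain of moves in $I$ then lies in $A$ or in $A'$. For $z\in I^\circ$, statement (6) gives
$$\Phi(z\cap A')\le0<\Phi(A'),\qquad \Phi(A\setminus z)\ge0>\Phi(A).$$
So every member of $I^\circ$ meets $A$, and none contains $A'$. It follows that any chain of moves from $a$ to $z$ begins with a step in $A$, and any chain of moves from $z$ to $b$ ends with a step in $A'$.

Since $\sigma_\nu(A)<\sigma_\nu(A')$, some $y\in X$ has $\sigma_y(A)<\sigma_y(A')$. Moves are sharp, so both numbers belong to $\{0,\frac12,1\}$. Hence $\sigma_y(A)=0$ or $\sigma_y(A')=1$. Interchanging $a$ and $b$ if necessary, assume that $\sigma_y(A)=0<\sigma_y(A')$.

For $z\in I^\circ$, a $y$-chain from $a$ to $z$ begins with slope 0, so all its slopes are 0. Thus $z\cap\operatorname{tr}y=\emptyset$. The only member of $I$ containing $\operatorname{tr}y$ is therefore $b$, and (E1) gives
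$$\omega(\operatorname{tr}y)\ge\omega(T)/2>\omega(A')/2.$$
Hence $\sigma_y(A')=1$, which means that $\operatorname{tr}y=A'$. In particular, $z\subseteq A$.

A $y$-chain from $z$ to $b$ ends with slope 1, so all its slopes are 1. Thus $T\setminus z\subseteq A'$. We conclude that $I^\circ=\{A\}$.

Suppose some $x$ has $0<\omega(\operatorname{tr}x)<\omega(T)/2$. By (E1), $\operatorname{tr}x\subseteq A$. Then (E2) fails with $z=A$ and $U=\operatorname{tr}y=A'$. So there is no such $x$.

The last paragraph used only that $I^\circ$ has a single member, whose complement is a trace. That property is symmetric in $a$ and $b$. So no trace has weight strictly between $\omega(T)/2$ and $\omega(T)$ either. Thus $\{a,b\}$ is sharp, and hence a move, a contradiction.

**Case 2: $A$ and $A'$ lie in the same block.** Since $\{a,b\}$ is not a move, the block is uniform and $|T|\in\{3,4\}$. All weights in $T$ are equal. Applying (E1) in both directions gives:

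- **(α)** If $\{k\}$ is a trace, then some member of $I$ of size at most 2 contains $k$.
- **(β)** If $T\setminus\{k\}$ is a trace, then some member of $I$ of size at least $|T|-2$ omits $k$.

Interchanging $a$ and $b$ if necessary, assume that $\min q+\max q\le0$. Let 1 denote the issue with the smallest $q_j$. Every set of at most two issues that contains 1 has $\Phi\le0$. By the second part of (6),
$$\text{every nonempty member of }I\text{ contains }1.\tag{7}$$
Since $p_k>p_1$ for $k\ne1$,
$$\text{every }k\in T\setminus\{1\}\text{ belongs to a trace that omits }1.\tag{8}$$

We claim that $I$ has no member of size 3. Suppose $S=\{1,k,l\}$ is one, and work with the pair $(a,S)$. Statements (α), (β), (7) and (8) also hold for this pair. By (β) and (7), $\{k,l\}$ is not a trace. By (8), both $\{k\}$ and $\{l\}$ are traces. By (α) and (7), the members containing $k$ are exactly $\{1,k\}$ and $S$. Then (E2) fails with $\operatorname{tr}x=\{k\}$, $z=\{1,k\}$ and $U=\{l\}$. This proves the claim.

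Hence $|T|=4$ and $|A|=2$. By (7), the set
$$P=\{k\ne1:\{1,k\}\in I\}$$
is nonempty. By (β) and (7), $T\setminus\{1\}$ is not a trace. So every trace omitting 1 has at most two elements.

Next we show that, for $k\ne1$,
$$\{k\}\text{ is a trace}\iff k\in P.\tag{9}$$
The forward implication follows from (α) and (7). Conversely, let $k\in P$. By (8), either $\{k\}$ is a trace, or some $y$ has trace $\{k,l\}$ with $l\ne1,k$.

In the latter case, apply (E1) to the pair $(a,y)$ and the evaluation $\{1,k\}\in I$, whose trace for that pair is $\{k\}$. We obtain $w\in X$ with
$$k\in\Delta(a,w)\subseteq\Delta(a,y),\qquad d(a,w)\le2\omega_k.$$
If $l\in\Delta(a,w)$, the weight bound forces $\Delta(a,w)=\{k,l\}$, contrary to (7). So $w$ has trace $\{k\}$ for the pair $(a,b)$. This proves (9).

Fix $k\in P$ and write $T=\{1,k,l,l'\}$. By (9), some $x$ has trace $\{k\}$. The members of $I$ containing this trace are $z=\{1,k\}$ and $b$. In view of (7), we contradict (E2) if we find one trace, or two disjoint traces, covering $\{l,l'\}$ and omitting 1.

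- Suppose $P$ has another element, say $l$. Then $\{l\}$ is a trace. By (8), so is one of $\{l,l'\}$, $\{l'\}$ and $\{k,l'\}$. The first suffices alone, and either of the others suffices together with $\{l\}$.
- Suppose $P=\{k\}$. Since $\Phi(\{1,k\})<0<\Phi(\{l,l'\})$, some trace has more elements in $\{l,l'\}$ than in $\{1,k\}$. It is not $\{l\}$ or $\{l'\}$, by (9). It is not $T\setminus\{1\}$. It is not $T\setminus\{k\}$, by (β), since every member of $I$ of size at least 2 contains $k$. So it is $\{l,l'\}$, which suffices.

Both cases are impossible, and the theorem follows. ∎

### 5.3 Possibility theorem

**Theorem 5.3:** *If every critical pair is sharp, then the welfare maximizer is HMF for every number of voters.*

**Proof:** Extend $C_\mu$ linearly to all $\mu\in\mathbb R^X$, and let $e_x$ denote the unit mass at $x$. Consider a voter with true opinion $x$ and false report $y$. Let $c$ count the other voters' reports. Set
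$$\mu_t=c+\tau+te_x+(1-t)e_y\qquad(0\le t\le1),$$
where $\tau(v_i)=\varepsilon^i$. For small $\varepsilon>0$, the unique minimizers at $t=0$ and $t=1$ are the outcomes under the false and the true report. This remains so for all $\tau$ in a small open set of positive vectors.

For three distinct evaluations, the three functions giving the distance to each are affinely independent. Otherwise one would be a convex combination of the other two, although it vanishes at a point where they are positive. Three-way ties in cost therefore lie in finitely many subspaces of codimension 2.

Choose $\tau$ generically, so that the segment $(\mu_t)$ avoids these subspaces and no two costs are equal at $t=0$. The minimizer is then unique except at finitely many values of $t$. At each of them exactly two evaluations are optimal, and the minimizer passes from one, say $a$, to the other, $b$. The pair $\{a,b\}$ is critical, and hence sharp.

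The difference $C_{\mu_t}(a)-C_{\mu_t}(b)$ is strictly increasing in $t$, so
$$d(x,a)-d(x,b)>d(y,a)-d(y,b)\ge-d(a,b).$$
Sharpness gives $d(x,a)-d(x,b)\ge0$. Thus the distance from $x$ to the minimizer never increases as $t$ goes from 0 to 1. ∎

This completes the proof of Theorem 2.7.

## 6 Consequences

Call a weighted space *truthful* if it satisfies the conditions of Theorem 2.7.

### 6.1 Main corollaries

**Corollary 6.1:** *Suppose $X$ is not truthful. Then the best worst-case approximation ratio for $\rho$ achievable by randomized HMF aggregators tends to infinity with $n$. Moreover, there is $\varepsilon>0$, depending on $X$ and $\omega$, such that for all large $n$ no such aggregator approximates the minimum cost within a factor $1+\varepsilon$.*

**Proof:** Aggregators with a bounded ratio for $\rho$, for infinitely many $n$, would form a stable scheme. So would aggregators whose cost ratios tend to 1, since $C\le\omega(J)$ and $C-\min C=\rho-\min\rho$. ∎

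**Corollary 6.2:** *Suppose no two distinct sets of issues have the same weight. Then $X$ is truthful if and only if it is a median space.*

**Proof:** The majority of $a,b,x$ differs from $a$ exactly on $\operatorname{tr}x$. In a median space, every trace is therefore a member of $I(a,b)$, and (E1) and (E2) follow.

Otherwise, choose a triple $a,b,x$ with an infeasible majority $w$, minimizing $d(a,w)+d(b,w)+d(x,w)$. If $z\in I(a,b)$ contains $\operatorname{tr}x$, then $z$ lies between $w$ and $b$, and $a,z,x$ also have majority $w$. By minimality, $z=b$.

So (E1) would give $d(b,w)\le d(a,w)$, and by symmetry equality would hold. But $\Delta(a,w)$ and $\Delta(b,w)$ are disjoint and nonempty, so their weights differ. ∎

Following Nehring and Pivato [NPi11], call $X$ *McGarvey* if the centre of the cube is interior to $\operatorname{conv}X$. A *delta-matroid* is a set of binary vectors such that every edge of its convex hull changes at most two coordinates [BGW03]. Examples include the bases of a matroid and, in particular, the committees of a fixed size.

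**Corollary 6.3:** *A McGarvey space is truthful if and only if it is a Cartesian product in which each factor is a delta-matroid with equal weights or a single Hadamard block.*

**Proof:** In the coordinates of Section 4, $C_\mu(z)$ is a constant minus $2\langle\bar\mu,z\rangle$, where $\bar\mu$ is the mean of $\mu$. A critical pair is therefore an edge of the face $\operatorname{conv}I(a,b)$, and hence of $\operatorname{conv}X$. In a McGarvey space, $\bar\mu$ can point in any direction, so every edge is critical. By condition 4, $X$ is truthful exactly when some block decomposition makes every edge a move.

This holds for the stated products, since an edge of a product changes only one factor. Conversely, suppose every edge is a move. At each vertex, the cone generated by the edges is then a product over the blocks. A polytope is the intersection of these cones, placed at their vertices, so $\operatorname{conv}X$ is a product too. Its uniform factors are delta-matroids. ∎

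### 6.2 Examples

#### 6.2.1 Preference aggregation

**Claim 6.4:** *The space of rankings of $k\ge3$ alternatives, with arbitrary positive weights, is truthful if and only if $k=3$ and the weights are equal.*

**Proof:** Place any three alternatives on top in three cyclically rotated orders, with the others fixed below them. Each of these rankings differs from their infeasible majority in one issue. As in Corollary 6.2, (E1) forces these three issues to have equal weight. Hence all weights are equal.

For $k\ge4$, use $a,b,x$ from Section 1.2, with any further alternatives fixed below. The trace of $x$ is one issue. The only member of $I(a,b)$ containing it is $b$, which has size 3. So (E1) fails.

For $k=3$, take one uniform block. Between two opposite rankings lie two other opposite rankings. Their slopes cannot both be below that of $T$, so the pair is not critical. All other pairs are moves. ∎

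#### 6.2.2 Clustering

Let $X$ consist of the equivalence relations on $k\ge4$ objects, with equal weights. Take $a=1234$, $b=1|234$ and $x=2|134$, leaving any other objects as singletons. Then $I^\circ(a,b)=\emptyset$, $|T|=3$ and $|\operatorname{tr}x|=1$. So (E1) fails, and no stable scheme is HMF.

#### 6.2.3 The doctrinal paradox

**Claim 6.5:** *With equal weights, the space consisting of $k\ge2$ independent premises and their conjunction is truthful.*

**Proof:** Take one uniform block, and consider a pair with $|T|\ge3$. We show that it is not critical.

If both evaluations reject the conclusion, at most one subset of $T$ is missing from $I(a,b)$. Then $I^\circ(a,b)$ contains two complementary sets, and (5) fails.

Otherwise we may assume that $b$ accepts everything. Each premise in $T$ is then a singleton member of $I^\circ(a,b)$. The conclusion has no more support than any premise, so one of these singletons has slope at least $\sigma_\nu(T)$. Again (5) fails. ∎

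The answer changes if the conclusion is the majority of three premises. Take $a=1000$, $b=1111$, $x=0100$, $z=1101$, $y_1=0010$ and $y_2=a$, with the conclusion written last. Then (E2) fails.

#### 6.2.4 The role of stability

Let each weight exceed the sum of all later weights. For odd $n$, decide the issues in order, following the majority whenever the earlier decisions allow it. This rule is anonymous and returns the majority whenever that is feasible.

It is also HMF on every $X$. The first decision changed by a lie moves against the liar, and this outweighs all later gains. Yet by Corollary 6.2, with these weights a stable HMF scheme exists only on median spaces. So stability cannot be replaced in Theorem 2.7 by agreement with feasible majorities alone.
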